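# OPERATOR STABLE LIMITS FOR TAME HEAVY TAILED MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Portfolio models whose tail index varies with direction assume that sums of return vectors converge jointly under matrix scaling. This does not follow from the behavior of the individual portfolios. We prove it for tame distributions, which are specified by finite formulas in nonoscillating functions (precisely, in the Pfaffian closure of $\mathbb R_{\rm an}$). A full tame random vector is attracted to a full operator stable law if and only if it has a finite moment of some positive order. The limit theorem extends to linear and nonlinear moving averages of tame innovations, with finitely many definable kernels, a positive moment and rapidly decreasing coefficients, provided that no nonzero linear combination of the centered sums is tight. The coefficients need not commute with the norming. For these processes we obtain joint limits for sample autocovariances under any mixture of tail indices. When 1 is not an eigenvalue of the exponent, we also obtain limit laws for rational statistics such as the sample Markowitz portfolio.

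*Key words and phrases.* generalized domain of attraction, operator stable law, moving averages, sample covariance matrix, o-minimal structure.

## 1. Introduction

Different assets have different tails, and so do different portfolios of the same assets. Meerschaert and Scheffler [18] argue that returns should therefore be modeled by operator stable laws, the limits of matrix-scaled sums. Their argument assumes the passage from marginal to joint convergence. Their limit theory for sample covariances further assumes that all tail indices lie in one of the ranges $(0,2)$, $(2,4)$, $(4,\infty)$. For heavy tailed moving averages it assumes that the coefficients commute with the norming matrices.

In this paper we show that, for a large class of explicitly specified models, none of these assumptions is needed to obtain an operator stable limit. The class is defined by the kind of formula used to write the model down. The only tail condition is a finite moment of some positive order, and the memory must decay rapidly. The norming matrices, the exponent and the joint convergence are all conclusions. The main result is Theorem 4.1. Sections 2–5 describe the models and results, and Sections 6–9 contain the proofs.

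## 2. Tame models

A random vector is *full* if it is not concentrated on an affine hyperplane. Let $X,X_1,X_2,\dots$ be independent and identically distributed (IID) on $\mathbb R^d$, and let $S_n=X_1+\cdots+X_n$. We write $X\in\mathrm{GDOA}(Y)$ if $Y$ is full and

$$A_n(S_n-b_n)\Rightarrow Y \tag{2.1}$$

for some matrices $A_n$ and vectors $b_n$. Sharpe [22] showed that the limits are the *operator stable* laws. This means that for some matrix $E$, called an exponent, $r^{-E}(Y_1+\cdots+Y_r)$ is distributed as a translate of $Y$ for every $r$, where the $Y_i$ are IID with $Y$.

Marginal convergence does not imply (2.1). See Hahn and Klass [10] for the normal case. Here is a heavy tailed example of a familiar kind.

**Example 2.1.** Let $X=R\Theta$ on $\mathbb R^2$, where $P(R>r)=r^{-\alpha}$ for $r\ge1$ and $0<\alpha<2$. Given $R=r$, let $\Theta$ be uniform on the circle with probability $\sin^2\log\log(er)$, and otherwise uniform on $\{\pm e_1,\pm e_2\}$. Every nonzero portfolio $\theta\cdot X$ is symmetric with a regularly varying tail, so it is attracted to a stable law. But $n^{-1/\alpha}S_n$ has one limit point that is rotation invariant and another with independent coordinates. These are full and of different types, so (2.1) is impossible.

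We exclude such oscillations as follows. Let $\mathbb R_{\rm an}$ be the real field expanded by the restrictions of analytic functions to compact boxes. A set or function is *definable* if it is definable, with real parameters, in Speissegger's Pfaffian closure of $\mathbb R_{\rm an}$ [23].

Polynomials, $\exp$, $\log$, real powers, and sine and cosine on bounded intervals are definable. The class is closed under composition, inversion, definition by cases, suprema, limits and derivatives, and under antiderivatives of continuous functions of one variable. It is *o-minimal*: every definable subset of $\mathbb R$ is a finite union of points and intervals. We use the standard consequences, for which see van den Dries and Miller [8]. These are piecewise monotonicity, smooth cell decomposition, definable choice, and the fact that definable maps do not raise dimension.

A random vector is *tame* if it is distributed as $F(U)$, where $F$ is definable and $U$ has a definable density on some Euclidean space. Normal, Student, Pareto, lognormal and log-gamma laws are tame. So are univariate stable laws, by the formula of Chambers, Mallows and Stuck [3]. So is any Gaussian, Student, Clayton or Gumbel copula combined with margins that have definable densities. Tameness is preserved by joining independent vectors, by finite mixtures, and by definable maps such as call and put payoffs or Black–Scholes prices.

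Tameness enters through one analytic tool.

**Proposition 2.2.** *Let $X$ be tame, $h(t,x)\ge0$ definable, and $\varepsilon>0$. There is a definable function $g$ with values in $[0,\infty]$ such that $e^{-\varepsilon}g(t)\le\mathbb E h(t,X)\le g(t)$ for all $t\in\mathbb R^l$. In particular, if $l=1$ then $\lim_{t\to\infty}\mathbb Eh(t,X)$ exists in $[0,\infty]$.*

For subanalytic integrands, exact results are due to Comte, Lion and Rolin [5] and Cluckers and Miller [4]. Proposition 2.2 is a version with parameters of asymptotic integration in Hardy fields, see Rosenlicht [21]. We claim no priority for it, and prove it in Section 9 to keep the paper self-contained.

## 3. Central limit theorems

Resnick and Greenwood [20] studied (2.1) with diagonal norming. General criteria appear in Hahn and Klass [11] and in Meerschaert and Scheffler [17], and Griffin [9] treats tightness under matrix norming. These criteria must be verified model by model. For tame models only one condition remains. Write

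$$\alpha(\theta)=\sup\{r\ge0:\mathbb E|\theta\cdot X|^r<\infty\}.$$

**Theorem 3.1.** *A full tame random vector $X$ belongs to some $\mathrm{GDOA}(Y)$ if and only if $\mathbb E\|X\|^\delta<\infty$ for some $\delta>0$. In that case $Y$ has an exponent whose set of eigenvalues is $\{1/\min(\alpha(\theta),2):\theta\ne0\}$.*

When the variance is finite, the normal limit says nothing about large jumps. For this purpose [18] assumes that $X$ varies regularly with a matrix exponent. That is also automatic when every portfolio is heavy tailed. A function $A(s)$ with invertible matrix values *varies regularly with index $-E$* if

$$A(\lambda s)A(s)^{-1}\to\lambda^{-E}\quad\text{as }s\to\infty,\text{ for all }\lambda>0. \tag{3.1}$$

**Theorem 3.2.** *Let $X$ be tame with $0<\alpha(\theta)<\infty$ for all $\theta\neq0$. There is a function $A(s)$ satisfying (3.1), where the eigenvalues of $E$ are the numbers $1/\alpha(\theta)$, such that*

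$$sP(A(s)X\in B)\to\phi(B)<\infty$$

*for all Borel sets $B$ bounded away from zero with $\phi(\partial B)=0$. The measure $\phi$ is not concentrated on a proper subspace, and $\lambda\phi(B)=\phi(\lambda^{-E}B)$.*

**Example 3.3.** The exponent in these theorems need not be diagonalizable. Let $X=(R,R\log R)'$ with $R$ as in Example 2.1, and let

$$E=\frac1\alpha\begin{pmatrix}1&0\\1&1\end{pmatrix}.$$

Then $s^{-E}X=(r,r\log r)'$ with $r=s^{-1/\alpha}R$, so $\phi$ lives on a curve. The second row of $s^{-E}$ is a hedged portfolio whose hedge ratio changes with the horizon $s$.

## 4. Dependent random vectors

Let $Z_t$, $t\in\mathbb Z$, be IID and tame. For integers $j=(j_1<\cdots<j_k)$ write $|j|=\max|j_a|$ and $Z_{t+j}=(Z_{t+j_1},\dots,Z_{t+j_k})$. A *tame process* has the form

$$X_t=c+\sum_{k=1}^q\ \sum_{j_1<\cdots<j_k}C_jF_k(Z_{t+j}), \tag{4.1}$$

subject to the following conditions.

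(A1) The kernels $F_k$ are definable and vector valued, and $\mathbb E\|F_k(Z_1,\dots,Z_k)\|^\delta<\infty$ for some $0<\delta\le1$.

(A2) The matrices $C_j$ satisfy $\sup_j|j|^N\|C_j\|<\infty$ for every $N$.

Taking moments of order $\delta$ shows that the series converges absolutely almost surely. The case $q=1$ includes every causal vector ARMA process whose innovations are tame with a positive moment. A single term gives any definable function, with a positive moment, of finitely many consecutive innovations.

Again write $S_n=X_1+\cdots+X_n$. Call $\theta$ *degenerate* if $\theta\cdot S_n-c_n$ is tight for some constants $c_n$. Such directions arise from differencing, for example. They form a subspace, and can be removed by projecting onto its orthogonal complement.

**Theorem 4.1.** *Let $X_t$ be a tame process with no nonzero degenerate direction. There are a definable function $A(s)\to0$ satisfying (3.1), and vectors $b_n$, such that*

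$$A(n)(S_n-b_n)\Rightarrow Y,$$

*where $Y$ is full and operator stable with exponent $E$. The eigenvalues of $E$ are real and at least $1/2$.*

The condition on directions is necessary. If $\theta=A(n)'\eta_n$ is nonzero and degenerate, then $\|\eta_n\|\to\infty$, and $\eta\cdot Y$ is constant for any limit point $\eta$ of $\eta_n/\|\eta_n\|$.

Stable limit theorems for dependent data, such as those of Jakubowski and Kobus [13] and Bartkiewicz, *et al.* [1], use scalar norming. They assume joint regular variation, as studied by Basrak and Segers [2], or stable attraction of block sums. The matrix-scaled theory of Meerschaert and Scheffler [16] assumes regularly varying innovations and commuting coefficients. Those results allow distributions that are not tame. Within the tame class, Theorem 4.1 needs none of these hypotheses.

## 5. Sample covariance matrix

Tame processes driven by the same innovations are closed under time shifts, stacking, sums and products of coordinates. For products, multiply two series (4.1) term by term. Two index tuples can interleave in only finitely many ways, so only finitely many new kernels occur, and those of equal order can be stacked. Condition (A1) holds with $\delta/2$ by the Cauchy–Schwarz inequality, and (A2) is preserved. Theorem 4.1 therefore gives the following.

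**Corollary 5.1.** *Let $X_t$ be a tame process, and let $W_t$ be any vector of polynomials in $X_t,\dots,X_{t+h}$. After removing degenerate directions, $W_1+\cdots+W_n$ converges under centering and matrix scaling to a full operator stable law. In particular this holds jointly for the sample mean and the matrices $n^{-1}\sum_{t=1}^nX_tX_{t+l}'$, $0\le l\le h$.*

Davis and Resnick [6] treat sample covariances of scalar moving averages, and Omey [19] treats the pair $(X,X^2)$. The vector results in [16, 18] use normings $M\mapsto A_nMA_n'$. More general linear maps are needed when the tail indices are mixed.

**Example 5.2.** The exchange rate model of [18, Example 8.1] has independent factors $Z_1$, $Z_2$, the first normal and the second stable with $\alpha=1.656$. Theorem 3.1 applied to $(Z_1^2,Z_1Z_2,Z_2^2)$ gives the eigenvalues $1/2,\ 1/\alpha,\ 2/\alpha$. A regularly varying norming $M\mapsto A_nMA_n'$ has an index whose eigenvalues have real parts in arithmetic progression. These three numbers are not.

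Portfolio weights and regression coefficients are rational functions of sample moments. The delta method may fail for them, since the moments may diverge, or converge to a singular point. Nevertheless a limit law exists.

**Theorem 5.3.** *In Theorem 4.1, suppose that $1$ is not an eigenvalue of $E$. Let $R=(R_1,\dots,R_k)$ be a rational map on $\mathbb R^d$ such that $1,R_1,\dots,R_k$ are linearly independent. Then $R(S_n/n)$ is defined with probability tending to one, and for some invertible matrices $B_n$ and vectors $c_n$,*

$$B_n\big(R(S_n/n)-c_n\big)\Rightarrow\tilde R(Y),$$

*where $\tilde R$ is rational and $\tilde R(Y)$ is full.*

**Example 5.4.** Let returns be IID and tame, with a density and a positive moment. Suppose that no quadratic polynomial in the returns has moment index exactly one. The vector of monomials of degree one and two is full. The Markowitz vector $\Gamma_n^{-1}\bar X_n$, where $\Gamma_n$ is the centered sample covariance matrix, is a rational function of its sample mean. By Theorem 5.3 and the eigenvalue formula in Theorem 3.1, the Markowitz vector has a full limit law under affine scaling. This holds whether or not the returns have a variance or a mean.

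## 6. Matrix scaling

We use two facts from [17, Chapter 4] about measurable functions satisfying (3.1). First, the convergence is locally uniform in $\lambda$. Second, for every $\theta\ne0$ the limit

$$a(\theta)=\lim_{s\to\infty}\frac{\log\|(A(s)')^{-1}\theta\|}{\log s} \tag{6.1}$$

exists, and its values are exactly the real parts of the eigenvalues of $E$. The letter $K$ denotes constants that may change from line to line.

Choosing a norming through extremal directions goes back to Hahn and Klass [10]. We maximize a determinant, as in Auerbach's lemma.

**Proposition 6.1.** *Let $X$ be tame with a positive moment, and not concentrated on a proper linear subspace. Let $p\ge2$. There are a definable $A(s)\to0$ satisfying (3.1) and a number $0<\gamma<1$ such that, for large $s$,*

$$s\,\mathbb E\min\big(\|A(s)X\|^p,\|A(s)X\|^\gamma\big)\le K, \tag{6.2}$$

$$s\,\mathbb E\min\big(|\eta\cdot A(s)X|^p,1\big)\ge\tfrac12\quad\text{whenever }\|\eta\|_\infty>1. \tag{6.3}$$

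*The eigenvalues of $E$ are the numbers $1/\min(\alpha(\theta),p)$, $\theta\ne0$.*

*Proof.* Let $\psi(\theta)=\mathbb E\min(|\theta\cdot X|^p,1)$. This function is continuous and positive off the origin. If $X$ has a moment of order $\delta\le1$, then

$$K^{-1}\min(\|\theta\|^p,1)\le\psi(\theta)\le K\|\theta\|^\delta .$$

By Proposition 2.2 there is a definable $g$ with $g/2\le\psi\le g$. Let $\Theta_s$ be the closure of $\{g\le1/s\}$. These sets decrease in $s$. We have $\psi\le1/s$ on $\Theta_s$ and $\psi>1/(2s)$ off it. For large $s$, the set $\Theta_s$ contains a ball of radius $K^{-1}s^{-1/\delta}$ about zero and lies in one of radius $Ks^{-1/p}$.

Choose definably a matrix $A(s)$ that maximizes $|\det A|$ among matrices with rows in $\Theta_s$, and extend it as a constant to small $s$. Then

$$\|A(s)\|\le Ks^{-1/p},\qquad|\det A(s)|\ge K^{-1}s^{-d/\delta}. \tag{6.4}$$

If $A(s)'\eta\in\Theta_s$, substituting this vector for the $i$th row multiplies the determinant by $\eta_i$. Hence $\|\eta\|_\infty\le1$, which proves (6.3).

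For $\lambda\ge1$ the rows of $A(\lambda s)$ lie in $\Theta_s$, so the entries of $A(\lambda s)A(s)^{-1}$ lie in $[-1,1]$. They are definable, so this matrix has a limit $\rho(\lambda)$. If $\det\rho(\lambda)=0$, then $\det A(\lambda^n)$ decays faster than every geometric sequence, contrary to (6.4). Thus $\rho(\lambda)$ is invertible, and the limit also exists for $\lambda<1$.

The map $\rho$ is a definable homomorphism on $(0,\infty)$. It is therefore continuous, and $\rho(\lambda)=\lambda^{-E}$ for some $E$. An eigenvalue $a+ib$ with $b\ne0$ would make $\lambda^{-a}\sin(b\log\lambda)$ definable, contradicting o-minimality. So the eigenvalues are real.

Since $\psi\le1/s$ at each row, $s\,\mathbb E\min(\|A(s)X\|^p,1)\le K$. Choose $M>1$ with $\|A(s)A(2s)^{-1}\|\le M$ for large $s$. Then

$$sP(\|A(s)X\|>M^i)\le sP(\|A(2^is)X\|>1)\le K2^{-i}.$$

This gives (6.2) whenever $M^\gamma<2$.

Finally fix $\theta\neq0$, and let $a=a(\theta)$ as in (6.1). By (6.4), $a\ge1/p$. For $\varepsilon>0$ and large $s$,

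$$P(|\theta\cdot X|>s^{a+\varepsilon})\le P(\|A(s)X\|>1)\le K/s,$$

so $\alpha(\theta)\ge1/a$. If $0<r<\min(\alpha(\theta),p)$, then (6.3) gives

$$1/(2s)\le\psi(s^{\varepsilon-a}\theta)\le s^{r(\varepsilon-a)}\,\mathbb E|\theta\cdot X|^r,$$

so $r\le1/a$. Hence $\min(\alpha(\theta),p)=1/a$. □

**Proposition 6.2.** *Let $U$ be tame and $A(s)$ definable, and suppose that (6.2) holds with $U$ in place of $X$. Put $W_s=A(s)U$. The measures $m_s$ on $[0,\infty)\times S^{d-1}$ given by*

$$\int h\,dm_s=s\,\mathbb E\big[\min(\|W_s\|^p,1)\,h(\|W_s\|,W_s/\|W_s\|);\ W_s\ne0\big]$$

*converge weakly to a finite measure $m$. If $p=2$ and $L\geq1$ is fixed, the sum of $[n/L]$ independent copies of $W_n$ converges in distribution after centering.*

*Proof.* By (6.2) the measures are bounded and tight. By Proposition 2.2, $\int h\,dm_s$ converges for every nonnegative continuous semialgebraic $h$ with compact support. These functions determine a measure, so the limit point is unique.

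Let $p=2$ and $\beta_s=\mathbb E[W_s/(1+\|W_s\|^2)]$. Apply Proposition 2.2 to the positive and negative parts of each coordinate of the integrand. Together with the Cauchy–Schwarz inequality, this shows that $\sqrt s\,\beta_s$ has a finite limit $\beta$. Write

$$\mathbb Ee^{i\theta\cdot W_s}=1+i\theta\cdot\beta_s+\Psi_s(\theta)/s.$$

The function $\big(e^{i\theta\cdot x}-1-i\theta\cdot x/(1+\|x\|^2)\big)/\min(\|x\|^2,1)$ extends to a bounded continuous function on $[0,\infty)\times S^{d-1}$. Hence $\Psi_s(\theta)$ converges to its $m$-integral $\Psi(\theta)$, which is continuous in $\theta$. Therefore

$$s\big(\log\mathbb Ee^{i\theta\cdot W_s}-i\theta\cdot\beta_s\big)\to\Psi(\theta)+\tfrac12(\theta\cdot\beta)^2,$$

and Lévy's continuity theorem applies. □

*Proof of Theorem 3.2.* The sets $\{\theta:\alpha(\theta)\ge r\}$ are subspaces, so $\alpha$ takes finitely many values off zero. Choose $p\ge2$ larger than all of them, and apply Propositions 6.1 and 6.2 to $X$. Let $\phi$ be the part of $m$ with positive radius, divided by $\min(\|x\|^p,1)$. The convergence follows, and (3.1) gives the scaling of $\phi$.

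It remains to show that $\phi$ is not concentrated on a proper subspace. We have

$$\Phi(\theta):=\lim_{s\to\infty}s\,\mathbb E\min(|\theta\cdot A(s)X|^p,1)=Q(\theta)+\int\min(|\theta\cdot x|^p,1)\,\phi(dx),$$

where $Q(\theta)=\int_{\{0\}\times S^{d-1}}|\theta\cdot u|^p\,dm$. By (6.2) and Minkowski's inequality, the convergence is locally uniform. Thus (3.1) gives $\Phi(\theta)=\lambda\Phi(\lambda^{-E'}\theta)$. The same identity holds for $Q(\theta)=\lim_{r\to\infty}r^{-p}\Phi(r\theta)$. Every eigenvalue of $E$ exceeds $1/p$, so

$$Q(\theta)=Q(\lambda^{1/p}\lambda^{-E'}\theta)\to0\quad\text{as }\lambda\to\infty.$$

Hence $Q=0$, and (6.3) finishes the proof. □

## 7. Limit theorem proof for dependent random vectors

The proof uses Bernstein's blocks and a form of Hoeffding's decomposition. Since means may not exist, we evaluate kernels at reference points instead of integrating them. For $0\le\gamma<1$ put

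$$\langle W\rangle_\gamma=\big(\mathbb E\min(\|W\|^2,\|W\|^\gamma)\big)^{1/2}.$$

This quantity is subadditive in $W$, increases with $\gamma$, and satisfies $\langle aW\rangle_\gamma\le\max(|a|,|a|^{\gamma/2})\langle W\rangle_\gamma$. For $\gamma=0$ it metrizes convergence in probability. Call a sequence $W_n$ *negligible* if $n\langle W_n\rangle_0^2\to0$.

**Proposition 7.1.** *For each increasing tuple $j$ of length at most $q$, let $G_j$ be measurable and let $I_j$ be a set of $n_j$ integers. If $R=\sum_j\sum_{t\in I_j}G_j(Z_{t+j})$ converges almost surely, then for some constant $b$,*

$$\langle R-b\rangle_0\le(q+1)\sum_j\sqrt{n_j}\,\langle G_j(Z_j)\rangle_0 .$$

*Proof.* Fix $j$ and truncate each term at norm one. Each term shares an innovation with at most $q^2$ terms, itself included. So the truncated sum has total variance at most $q^2n_j\langle G_j(Z_j)\rangle_0^2$. Truncation changes the sum with probability at most $n_j\langle G_j(Z_j)\rangle_0^2$. This proves the bound for one $j$. If the right side is finite, the centered series converges in probability. Hence the series of centering constants converges, and subadditivity applies. □

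For a kernel $F$ of $k$ arguments, define

$$\nabla F(z,w)=\sum_{I\subset\{1,\dots,k\}}(-1)^{k-|I|}F(z_I,w_{I^c}).$$

Here the $a$th argument is $z_a$ if $a\in I$, and $w_a$ otherwise. Let $\mathbf Z=(Z_1,\dots,Z_k)$, and let $\mathbf Z^*$ be an independent copy. Call a kernel $u$ *reduced* if, for every sequence $\theta_n$, negligibility of $\theta_n\cdot\nabla u(\mathbf Z,\mathbf Z^*)$ implies negligibility of $\theta_n\cdot u(\mathbf Z)$.

**Proposition 7.2.** *Let $F$ satisfy (A1). For almost every $w$ under the law of $\mathbf Z$, the kernel $u=\nabla F(\cdot,w)$ is reduced, and every $F(\mathbf Z_I,w_{I^c})$ has a moment of order $\delta$.*

*Proof.* The moments follow from Fubini's theorem. Each term of $F-u$ omits an argument, so $\nabla u=\nabla F$. Let $H$ be the smallest linear subspace carrying $G=\nabla F(\mathbf Z,\mathbf Z^*)$. For almost every $w$ it also carries $u(\mathbf Z)$. We may therefore assume that $H\ne\{0\}$ and $\theta_n\in H$.

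Apply Proposition 6.1 to $G$ on $H$ with $p=2$. By (6.2) and Fatou's lemma,

$$\liminf_{n\to\infty} n\langle A(n)u(\mathbf Z)\rangle_\gamma^2<\infty$$

for almost every $w$. By Proposition 2.2 this sequence has a limit, so it is eventually bounded.

Suppose that $\theta_n\cdot G$ is negligible, and write $\theta_n=A(n)'\eta_n$. Every fixed multiple of $\theta_n\cdot G$ is negligible too, so (6.3) forces $\eta_n\to0$. Then $n\langle\theta_n\cdot u(\mathbf Z)\rangle_0^2\le K\|\eta_n\|^\gamma\to0$. □

*Proof of Theorem 4.1.*

*Step 1: A normal form.* For $k=q,q-1,\dots,1$ in turn, use Proposition 7.2 to write $F_k$ as a reduced kernel $u_k$ plus finitely many kernels with fewer arguments. Stack the latter into the kernels of lower order, or absorb them into $c$. The new coefficient of a shorter tuple is a signed sum of coefficients of tuples containing it, so (A2) persists. We arrive at (4.1) with reduced kernels $u_k$, and we may take $c=0$.

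Let $J_k$ be the set of increasing $k$-tuples with $j_1=0$, and let $J=J_1\cup\dots\cup J_q$. Translate each tuple into $J$, and add up the coefficients that land on the same tuple. This preserves (A2). For each original tuple it alters at most $2|j|$ terms of $S_n$. With the new coefficients, put

$$T_n=\sum_{k=1}^q\sum_{j\in J_k}\sum_{t=1}^nC_ju_k(Z_{t+j}).$$

Let $U_n$ be the sum of the finitely many terms of $T_n$ that involve only $Z_1,\dots,Z_n$. For each $j$ this omits at most $|j|$ terms. Since $\sum|j|\|C_j\|^\delta<\infty$ for both sets of coefficients,

$$\sup_n\mathbb E\|S_n-T_n\|^\delta+\sup_n\mathbb E\|S_n-U_n\|^\delta<\infty. \tag{7.1}$$

*Step 2: The norming.* For $j\in J_k$ let $V_j=C_ju_k(Z_1,\dots,Z_k)$. For each $k$, choose finitely many $i\in J_k$ such that the $C_i$ form a basis of the span of $\{C_j:j\in J_k\}$. Every $V_j$ is then a linear combination of the chosen $V_i$, with scalar coefficients bounded by $K\|C_j\|$.

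Let $V$ be the equal mixture of all the chosen $V_i$. It is tame and has a moment of order $\delta$. If $\theta\cdot V=0$ almost surely, then $\theta\cdot T_n=0$, so $\theta$ is degenerate by (7.1), and $\theta=0$. Apply Proposition 6.1 to $V$ with $p=2$, and write $A_n=A(n)$. This gives the asserted properties of $A$ and $E$. It also gives

$$\sqrt s\,\langle A(s)V_j\rangle_\gamma\le K\|C_j\|^{\gamma/2}\quad\text{for all }j\in J\text{ and large }s. \tag{7.2}$$

Since $A_n\to0$, the differences in (7.1) vanish after norming.

*Step 3: Convergence.* Cut $\{1,\dots,n\}$ into $[n/L]$ blocks of length $L$ and a remainder. Keep the terms of $T_n$ whose innovations all lie in one complete block. Their sum consists of $[n/L]$ independent copies of the tame vector $U_L$. By (7.2) and Proposition 6.2, this sum, normed by $A_n$ and centered, is a vector $Y_{n,L}$ with a limit law $\nu_L$.

For each $j$ we have discarded at most $n|j|/L+L$ terms. By Proposition 7.1 and (7.2), their normed and centered sum $R_{n,L}$ satisfies

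$$\limsup_{n\to\infty}\,\langle R_{n,L}\rangle_0\le KL^{-1/2}.$$

Let $Y_n$ be the unique translate of $A_nT_n$ for which the arctangent of each coordinate has mean zero. Then $Y_n=Y_{n,L}+R_{n,L}+c_{n,L}$ for some constants $c_{n,L}$. For each large $L$, the centering condition forces $c_{n,L}$ to be bounded in $n$. Since $L$ is arbitrary, $(Y_n)$ is tight.

Every limit point is within Prohorov distance $KL^{-1/3}$ of a translate of $\nu_L$. Given two limit points, one is therefore a limit of translates of the other, and so is itself such a translate. Both satisfy the centering condition, so they coincide. Thus $A_n(S_n-b_n)\Rightarrow Y$ for some $b_n$ and $Y$.

*Step 4: Operator stability.* By stationarity and (7.1), $S_{rn}$ is a sum of $r$ independent copies of $U_n$ plus a tight error. Hence

$$A_{rn}(S_{rn}-rb_n)\Rightarrow r^{-E}(Y^{(1)}+\cdots+Y^{(r)}),$$

where the $Y^{(i)}$ are independent copies of $Y$. By Step 3 this limit is a translate of $Y$.

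*Step 5: Fullness.* Suppose that $\theta\cdot Y$ is constant with $\|\theta\|_\infty=2$, and let $\theta_n=A_n'\theta$. We show by downward induction on $k$ that $\theta_n\cdot V_j$ is negligible for all $j\in J_k$. Then $\theta_n\cdot V$ is negligible, contradicting (6.3).

Assume the claim for all orders above $k$. By Proposition 7.1, (7.2) and dominated convergence, those orders contribute to $\theta_n\cdot T_n$ a constant plus a term tending to zero in probability. So the part $\tau_n$ of $\theta_n\cdot T_n$ of order at most $k$ also tends to zero in probability after centering.

Fix $j\in J_k$ and an integer $L>2|j|$. Let $(Z_t^*)$ be an independent copy of $(Z_t)$. For $1\le a\le k$, let $\Delta_a$ subtract from a random variable the version in which every $Z_t$ with $t\equiv j_a \pmod L$ is replaced by $Z_t^*$. Then $\Delta_1\cdots\Delta_k\tau_n$ is a signed sum of $2^k$ copies of $\tau_n$ in which the centering constants cancel. Hence it tends to zero in probability.

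A term of $\tau_n$ with indices $t+i$ survives only if these indices meet all $k$ residue classes. In that case $i\in J_k$, and the term becomes $\theta_n\cdot C_i\nabla u_k(Z_{t+i},Z^*_{t+i})$. Distinct translates of $j$ by multiples of $L$ are more than $L/2$ apart. So if $|i|\le L/2$, then $i=j$ and $L$ divides $t$. These terms form a sum $M_n$ of $[n/L]$ independent copies of the symmetric variable

$$D_n=\theta_n\cdot C_j\nabla u_k(\mathbf Z,\mathbf Z^*).$$

Apply Proposition 7.1, with innovations $(Z_t,Z_t^*)$, to the other surviving terms. For some constants $c_n$ we get

$$\limsup_{n\to\infty}\,\langle M_n-c_n\rangle_0\le\varepsilon_L:=K\sum_{|i|>L/2}\|C_i\|^{\gamma/2},$$

with $K$ independent of $L$.

Since $D_n\to0$ in probability, $\mathbb E\cos vD_n\ge0$ for all $0\le v\le1$ when $n$ is large. Therefore

$$\exp\big(-[n/L]\,\mathbb E(1-\cos vD_n)\big)\ge|\mathbb Ee^{ivM_n}|\ge1-2\langle M_n-c_n\rangle_0^2 .$$

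Take logarithms and integrate over $v$, using $\int_0^1(1-\cos vx)\,dv\ge K^{-1}\min(x^2,1)$. For large $L$ this gives

$$\limsup_{n\to\infty}n\langle D_n\rangle_0^2\le KL\varepsilon_L^2 .$$

The left side does not depend on $L$, and the right side tends to zero by (A2). So $D_n$ is negligible. Since $u_k$ is reduced, $\theta_n\cdot V_j$ is negligible too. □

*Proof of Theorem 3.1.* Every vector in a generalized domain of attraction has a positive moment, see [17, Section 8.2]. Conversely, an IID sequence of full vectors has no nonzero degenerate direction. Apply Theorem 4.1 with $X_t=Z_t$. In Step 2 we have $V=X-w$ for a constant $w$, so Proposition 6.1 gives the eigenvalues. □

## 8. Limit theorem proof for rational statistics

The main point is to make the centering definable.

**Proposition 8.1.** *If $1$ is not an eigenvalue of $E$, then Theorem 4.1 holds with $b_n=n\mu$ for some $\mu\in\mathbb R^d$, after translating $Y$.*

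*Proof.* Sharpe [22] shows that, when $1$ is not an eigenvalue, some translate of $Y$ has a log-characteristic function satisfying $\Psi(\lambda^{E'}\theta)=\lambda\Psi(\theta)$ for all $\lambda>0$. Take this translate. The eigenvalues of $E$ are at least $1/2$, so iterating the locally uniform convergence (3.1) gives

$$\|A_nA_l^{-1}\|\le K(l/n)^{1/4},\qquad1\le l\le n. \tag{8.1}$$

Suppose that $n\to\infty$ with $l\le n$ and $l/(n+l)\to\lambda$. By (7.1), $A_{n+l}(S_{n+l}-b_n-b_l)$ converges to $(1-\lambda)^EY^{(1)}+\lambda^EY^{(2)}$, where $0^E=0$. This limit has the law of $Y$. Hence

$$A_{n+l}(b_{n+l}-b_n-b_l)\to0\quad\text{uniformly in }1\le l\le n. \tag{8.2}$$

Put $y_i=A(2^i)b_{2^i}$ and $G_i=2A(2^{i+1})A(2^i)^{-1}$. Then $y_{i+1}-G_iy_i\to0$, and $G_i\to G=2^{I-E}$, which has no eigenvalue of modulus one. On null sequences indexed by $i\ge i_0$, the map $(x_i)\mapsto(x_{i+1}-Gx_i)$ has a bounded right inverse: solve forward on the contracting subspace and backward on the expanding one. For large $i_0$ the map remains onto when $G$ is replaced by $G_i$. So $y_i$ differs by a null sequence from a solution of $x_{i+1}=G_ix_i$. Such a solution is $2^iA(2^i)\mu$ for some $\mu$.

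Let $f_n=b_n-n\mu$ and $f_0=0$. We have shown that $A_nf_n\to0$ along powers of two. Let $n^-$ be $n$ with its leading binary digit removed, so that $n^-<n/2$. By (8.2), $e_n=A_n(f_n-f_{n^-})\to0$. Put $n_0=n$ and $n_{i+1}=n_i^-$. Summing over the nonzero $n_i$ and using (8.1),

$$\|A_nf_n\|\le K\sum_i(n_i/n)^{1/4}\|e_{n_i}\|\to0.\qquad\square$$

*Proof of Theorem 5.3.* By Proposition 8.1, $S_n/n=\mu+(nA_n)^{-1}Y_n$ with $Y_n\Rightarrow Y$. Write $R_i=P_i/P_0$. The polynomials

$$y\mapsto P_i\big(\mu+(sA(s))^{-1}y\big),\qquad i=0,\dots,k,$$

are linearly independent and have bounded degree, and their coefficients are definable in $s$. Apply the Gram–Schmidt process in this order, for a fixed inner product, to obtain $Q_{0,s},\dots,Q_{k,s}$. Their coefficients are bounded and definable, so they converge to orthonormal polynomials $Q_0,\dots,Q_k$.

The vector with entries $Q_{i,n}(Y_n)/Q_{0,n}(Y_n)$, $1\le i\le k$, is an invertible affine function of $R(S_n/n)$. Full operator stable laws have densities by Hudson [12], so no nonzero polynomial vanishes at $Y$ with positive probability. In particular $Q_0(Y)\ne0$ almost surely, and continuous mapping gives the limit $\tilde R_i(Y)=Q_i(Y)/Q_0(Y)$. It is full because $Q_0,\dots,Q_k$ are linearly independent. □

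## 9. Proof of the integration estimate

Here *subanalytic* means definable in $\mathbb R_{\rm an}$. We combine differential equations with the valuation inequality, as in Lion, Miller and Speissegger [14].

**Lemma 9.1.** *Let $f(t,x)$ be a definable real function, with $x\in\mathbb R$. There are $N$ and a subanalytic set $\Sigma\subset\mathbb R^{N+1}$ of dimension at most $N$ such that, for each $t$, $(f,\partial_xf,\dots,\partial_x^Nf)(t,x)\in\Sigma$ for all but finitely many $x$ in the domain.*

*Proof.* By Lion and Speissegger [15, Main Theorem and Corollary 1], the graph of $f$ is a finite union of coordinate projections of definable sets $B\cap V$. Here $V$ is an embedded integral manifold of a subanalytic $C^1$ distribution $\mathcal D$ on a subanalytic $C^2$ manifold $M$, so that $T_zV=\mathcal D(z)$, and $B\subset M$ is subanalytic. Write the coordinates as $z=(t,x,y,\dots)$, and let $N$ bound the ambient dimensions.

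For a manifold $\Gamma\subset B$, call a vector in $T_z\Gamma\cap\mathcal D(z)$ *admissible* if its $t$-component is zero and its $x$-component is one. We can partition $B$ into finitely many subanalytic analytic cells, each of which either has no admissible vector or carries a subanalytic analytic admissible vector field $\xi$. To see this, decompose a cell so that on each piece the admissible vector of least norm is either undefined or analytic. The relatively open pieces are as required. The others are treated by induction on dimension.

Fix $t$. By definable choice, near all but finitely many points $x_0$ the graph of $f(t,\cdot)$ lifts to a $C^1$ curve $z(x)$ in one set $\Gamma\cap V$. Its velocity is admissible, so $\Gamma$ carries a field $\xi$.

The trajectory of $\xi$ through $z(x_0)$ stays in $V$ for a short time. Indeed, in local coordinates $(a,b)$ on $M$, the distribution reads $db=\Phi(a,b)\,da$ and $V$ is a graph $b=\beta(a)$. Along the trajectory, $b$ and $\beta(a)$ solve the same Lipschitz initial value problem. The trajectory therefore projects into the graph of $f(t,\cdot)$, and $\partial_x^if(t,x_0)=(\xi^iy)(z(x_0))$. Let $\Sigma$ be the union of the images of the cells that carry a field under $(y,\xi y,\dots,\xi^Ny)$. □

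**Lemma 9.2.** *Let $\Sigma\subset(0,\infty)^{N+1}$ be subanalytic of dimension at most $N$. There are a finite set $\Lambda\subset\mathbb Z^{N+1}\setminus\{0\}$ and a constant $K_0$ such that each $y\in\Sigma$ satisfies $|\sum_i\lambda_i\log y_i|\le K_0$ for some $\lambda\in\Lambda$.*

*Proof.* The valuation inequality [7, Section 5] states that an elementary extension of $\mathbb R_{\rm an}$ generated by $N$ elements has an archimedean value group of dimension at most $N$ over $\mathbb Q$. If the lemma failed, the compactness theorem would give a point of $\Sigma$, in some elementary extension, whose $N+1$ coordinates have rationally independent values. Since $\dim\Sigma\le N$, the model generated by this point is generated by $N$ of its coordinates. This is a contradiction. □

*Proof of Proposition 2.2.* The last assertion follows from the first, since each $g$ has a limit and $\varepsilon$ is arbitrary. By Tonelli's theorem and induction, it suffices to approximate $\int f(t,x)\,dx$ for a definable $f$ with values in $[0,\infty]$ and $x\in\mathbb R$. By cell decomposition we may work on one cell whose fibers are open intervals, and on which $0<f<\infty$ is as smooth as needed. We refine cells finitely often, so that each alternative below holds throughout a cell.

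Let $D=f^{-1}\partial_x$. We first find a definable $H$ such that $DH\ne0$ and $\log|DH|$ has uniformly bounded oscillation on the fibers. Put

$$h_0=x,\qquad g_i=Dh_i,\qquad h_{i+1}=\log|g_i|.$$

Take $N$ from Lemma 9.1. If one of $g_1,\dots,g_{N+2}$ vanishes, let $g_{i+1}$ be the first. Then $g_i$ is constant on fibers, and $H=h_i$ works. Otherwise there are two cases. Each $g_i$ is a rational function of $f,\dots,\partial_x^if$, so Lemma 9.2 applies to the vectors $(|g_0|,\dots,|g_N|)$. Let $\kappa=2\max_{\lambda\in\Lambda}\|\lambda\|_1$.

Suppose first that $|g_{i+1}|\le\kappa|g_{i+2}|$ for some $0\le i<N$. If $|1-g_{i+3}/g_{i+2}|<1/2$, take $H=1/g_{i+2}$, for which $DH=-g_{i+3}/g_{i+2}$. If not, the bounded function $r=g_{i+1}/g_{i+2}$ has $Dr=g_{i+1}(1-g_{i+3}/g_{i+2})$, so

$$|g_{i+1}|\le2|Dr|. \tag{9.1}$$

Suppose instead that $|g_{i+1}|>\kappa|g_{i+2}|$ for all $0\le i<N$. Take $\lambda\in\Lambda$ such that $r=\sum_l\lambda_l\log|g_l|$ is bounded by $K_0$ on the cell, and let $i$ be the first index with $\lambda_i\ne0$. The first nonzero term dominates in $Dr=\sum_l\lambda_lg_{l+1}$, and (9.1) holds again.

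Under (9.1), $r$ is bounded and monotone on each fiber. Since $g_{i+1}=D\log|g_i|$, the oscillation of $\log|g_i|$ is at most $4\sup|r|$. So $H=h_i$ works.

Now let $\omega(t)=\inf_x|DH|>0$. Each fiber is covered by a bounded number of definable sets

$$I_l(t)=\{x:e^{l\varepsilon}\le|DH|/\omega(t)<e^{(l+1)\varepsilon}\},\qquad l=0,1,\dots$$

The function $H$ is injective on fibers, and $f=|\partial_xH|/|DH|$. Hence

$$g(t)=\omega(t)^{-1}\sum_le^{-l\varepsilon}\operatorname{length}\big(H(t,I_l(t))\big)$$

satisfies $e^{-\varepsilon}g\le\int f\,dx\le g$. Each length is that of a definable union of boundedly many intervals, so $g$ is definable. □

## 10. Conclusions

A modeler who writes down a full tame distribution with a positive moment has already chosen an operator stable model for long horizons. The same is true for nondegenerate tame processes, and for their sample moments once degenerate directions are removed. The tail indices may differ from one portfolio to another and may lie on either side of 2 and 4. The coefficients may mix heavy and light coordinates freely.

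These are existence theorems. They identify the eigenvalues of the exponent in the IID case, but give neither a formula for the Lévy measure nor a rate of convergence. They do not cover long memory, or general recursions such as GARCH. We also leave open whether Theorem 5.3 holds when $1$ is an eigenvalue of the exponent.

## References

[1] Bartkiewicz, K., A. Jakubowski, T. Mikosch and O. Wintenberger (2011) Stable limits for sums of dependent infinite variance random variables. *Probab. Theory Related Fields* **150**, 337–372.

[2] Basrak, B. and J. Segers (2009) Regularly varying multivariate time series. *Stochastic Process. Appl.* **119**, 1055–1080.

[3] Chambers, J., C. Mallows and B. Stuck (1976) A method for simulating stable random variables. *J. Amer. Statist. Assoc.* **71**, 340–344.

[4] Cluckers, R. and D. J. Miller (2011) Stability under integration of sums of products of real globally subanalytic functions and their logarithms. *Duke Math. J.* **156**, 311–348.

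[5] Comte, G., J.-M. Lion and J.-P. Rolin (2000) Nature log-analytique du volume des sous-analytiques. *Illinois J. Math.* **44**, 884–888.

[6] Davis, R. and S. Resnick (1986) Limit theory for the sample covariance and correlation functions of moving averages. *Ann. Statist.* **14**, 533–558.

[7] van den Dries, L. (1997) T-convexity and tame extensions II. *J. Symbolic Logic* **62**, 14–34.

[8] van den Dries, L. and C. Miller (1996) Geometric categories and o-minimal structures. *Duke Math. J.* **84**, 497–540.

[9] Griffin, P. (1986) Matrix normalized sums of independent identically distributed random vectors. *Ann. Probab.* **14**, 224–246.

[10] Hahn, M. and M. Klass (1980) Matrix normalization of sums of random vectors in the domain of attraction of the multivariate normal. *Ann. Probab.* **8**, 262–280.

[11] Hahn, M. and M. Klass (1985) Affine normability of partial sums of i.i.d. random vectors: a characterization. *Z. Wahrsch. Verw. Gebiete* **69**, 479–505.

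[12] Hudson, W. (1980) Operator-stable distributions and stable marginals. *J. Multivariate Anal.* **10**, 26–37.

[13] Jakubowski, A. and M. Kobus (1989) α-stable limit theorems for sums of dependent random vectors. *J. Multivariate Anal.* **29**, 219–251.

[14] Lion, J.-M., C. Miller and P. Speissegger (2003) Differential equations over polynomially bounded o-minimal structures. *Proc. Amer. Math. Soc.* **131**, 175–183.

[15] Lion, J.-M. and P. Speissegger (2010) The theorem of the complement for nested sub-Pfaffian sets. *Duke Math. J.* **155**, 35–90. arXiv:math/0602196.

[16] Meerschaert, M. and H.-P. Scheffler (2000) Moving averages of random vectors with regularly varying tails. *J. Time Series Anal.* **21**, 297–328.

[17] Meerschaert, M. and H.-P. Scheffler (2001) *Limit Distributions for Sums of Independent Random Vectors: Heavy Tails in Theory and Practice.* Wiley, New York.

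[18] Meerschaert, M. and H.-P. Scheffler (2003) Portfolio modeling with heavy tailed random vectors. *Handbook of Heavy Tailed Distributions in Finance*, S. Rachev, Ed., Elsevier, Amsterdam, 595–640.

[19] Omey, E. (2007) Domains of attraction of the random vector $(X,X^2)$ and applications. arXiv:0712.3440.

[20] Resnick, S. and P. Greenwood (1979) A bivariate stable characterization and domains of attraction. *J. Multivariate Anal.* **9**, 206–221.

[21] Rosenlicht, M. (1983) The rank of a Hardy field. *Trans. Amer. Math. Soc.* **280**, 659–671.

[22] Sharpe, M. (1969) Operator-stable probability distributions on vector groups. *Trans. Amer. Math. Soc.* **136**, 51–65.

[23] Speissegger, P. (1999) The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.* **508**, 189–211.
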